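\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\hatu}{\hat{\mathbf{u}}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\Ebc}{\varepsilon_{\mathrm{bc}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

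\begin{document}

\title{Error certificates for PINNs:\\ A one-step proof for hard and soft boundary constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hillebrecht and Unger bounded the error of a physics-informed neural network for a linear evolution equation in terms of its initial, interior and boundary residuals. Their proof settles exact boundary conditions first, and then reaches inexact ones through the solution of an intermediate problem. We obtain both bounds at once, with the same constants, by subtracting the formulas that define the two mild solutions. No intermediate problem is solved, and no existence, uniqueness or regularity theorem is used. Reflexivity of the state space, Lipschitz continuity of the residual and the domain conditions on the initial values can therefore be omitted. The transport equation and the Klein--Gordon equation serve as examples.
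\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) \cite{RPK} is trained to make the residuals of a differential equation small. Its user, however, needs to know the distance to the solution. How does one pass from the former to the latter when the solution is unknown?

Hillebrecht and Unger gave an answer for ordinary differential equations in \cite{HUode} and for linear partial differential equations in \cite{HU}. The main result of the latter paper, \cite[Thm.~III.3]{HU}, bounds the error by three terms, one for each residual. The boundary residual enters through an input-to-state stability (ISS) gain. The proof has three stages.
\begin{enumerate}
\item For a vanishing boundary residual, an error equation is set up and solved by \cite[Ch.~4, Cor.~2.11]{Pazy}, a theorem on strong solutions for Lipschitz forcing in reflexive spaces. This gives \cite[Thm.~III.1, Cor.~III.2]{HU}.
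\item An intermediate problem, with the interior and initial residuals of the network but the exact boundary values, is argued to have a solution $\tilde{\uu}$. Stage 1 is applied to $\tilde{\uu}$.
\item A second error equation is set up for the difference between the network and $\tilde{\uu}$, and ISS is applied to it.
\end{enumerate}
We replace these stages by a single identity. It follows from the definition of a mild solution, and its three terms correspond to the three terms of the bound. The hypotheses that served stages 1 and 2 disappear with them.

The closest later work is \cite[Thm.~3.1]{HUstokes}, which also takes norms in one representation of the error. That representation involves the time derivative of the boundary residual, so it leads to a different bound under stronger regularity. In \cite[Rem.~2.6]{HUstokes} it is noted, without details, that the derivative-free solution concept leads back to the bound of \cite{HU}. The approximation of ISS gains \cite{HUgain} and the verification of residual bounds \cite{MFDL} are complementary questions, which we do not treat.

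We stress that the proof in \cite{HU} is already short, and that the principle behind both proofs is classical superposition. Reading ISS as a bound on the input term of the variation-of-constants formula is likewise standard \cite{JNPS,Sch}. Our contribution is to show that the theorem needs nothing else. We do not claim a new estimation technique.

\paragraph*{Notation}
Throughout, $X$ and $U$ are Banach spaces and $\T=[0,t_f)$. The symbol $\|\cdot\|$ stands for the norm of $X$ and for the operator norm on $X$. Vector-valued integrals are Bochner integrals. A function on $\T$ is called locally integrable if it is integrable on $[0,t]$ for each $t\in\T$.

\section{Problem description}

This section contains only the definitions needed to state the theorem. We study the boundary and initial value problem (BIVP)
\begin{equation}\label{eq:bivp}
 \dot{\zz}=\cA\zz+\ff,\qquad \zz(0)=\zz_0,\qquad \cB\zz=\bg,
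\end{equation}
with linear operators $\cA\colon D(\cA)\subseteq X\to X$ and $\cB\colon D(\cA)\to U$. Its \emph{data} $(\zz_0,\ff,\bg)$ consist of $\zz_0\in X$ and locally integrable functions $\ff\colon\T\to X$ and $\bg\colon\T\to U$.

\begin{assumption}\label{ass:bcs}
The restriction $\cA'=\cA|_{\ker\cB}$ generates a strongly continuous semigroup $\{\cS(t)\}_{t\ge0}$ on $X$. There is a linear right inverse $\cB_0\colon U\to D(\cA)$ of $\cB$ such that $\cB_0$ and $\cA\cB_0$ are bounded from $U$ to $X$.
\end{assumption}

This is the boundary control setting of \cite{HU,Sch}, without reflexivity. As for every strongly continuous semigroup, there are $M\ge1$ and $\omega\in\R$ with
\begin{equation}\label{eq:growth}
 \|\cS(t)\|\le M\mathrm{e}^{\omega t},\qquad t\ge0;
\end{equation}
see \cite[Ch.~1, Thm.~2.2]{Pazy}.

For the meaning of a mild solution, \cite{HU} refers to \cite{Sch}. We recall \cite[Def.~2.6]{Sch}, with the usual forcing term included. Let $X_{-1}$ be the completion of $X$ in the norm $\|(\lambda-\cA')^{-1}\cdot\|$, where $\lambda$ lies in the resolvent set of $\cA'$. The semigroup extends to a strongly continuous semigroup $\cS_{-1}$ on $X_{-1}$. Its generator $\cA_{-1}$ extends $\cA'$, has domain $X$, and is bounded from $X$ to $X_{-1}$ \cite[Sec.~II.5]{EN}. Put
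\[
 \cG\coloneqq(\cA-\cA_{-1})\cB_0,\qquad
 \Phi_t\bg\coloneqq\int_0^t\cS_{-1}(t-s)\,\cG\bg(s)\ds\in X_{-1}.
\]
Of this construction, the main proof uses only that $\Phi_t$ is linear.

\begin{definition}\label{def:mild}
A function $\zz\in C(\T;X)$ is a mild solution with data $(\zz_0,\ff,\bg)$ if
\begin{equation}\label{eq:mild}
 \zz(t)=\cS(t)\zz_0+\int_0^t\cS(t-s)\ff(s)\ds+\Phi_t\bg,\qquad t\in\T.
\end{equation}
\end{definition}

As usual, $\mathcal K$ is the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for all $t\ge 0$ and $\beta(r,\cdot)$ is continuous and decreases strictly to $0$ for all $r>0$.

\begin{definition}\label{def:iss}
The BIVP is ISS with respect to the boundary values if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and an operator $\cC$ on the boundary values such that every mild solution $\zz$ with data $(\zz_0,0,\bg)$ satisfies
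\begin{equation}\label{eq:iss}
 \|\zz(t)\|\le\beta(\|\zz_0\|,t)+\gamma\bigl(\|\cC\bg\|_{L^\infty(0,t)}\bigr),\qquad t\in\T.
\end{equation}
\end{definition}

We read $\gamma(\infty)$ as $\infty$. This is \cite[Def.~II.5]{HU} in the form in which it is applied there, namely to mild solutions without interior forcing. The notion goes back to Sontag \cite{Sontag}.

\begin{problem}\label{prob}
Let $\uu$ and $\hatu$ be mild solutions with data
\[
 (\uu_0,\ff,\uu_b)\qquad\text{and}\qquad(\uu_0+\RR_0,\ \ff+\RR,\ \uu_b+\RR_b),
\]
respectively. Bound $\|\hatu(t)-\uu(t)\|$ in terms of the residuals $\RR_0$, $\RR$ and $\RR_b$.
\end{problem}

Here $\uu$ is the exact solution and $\hatu$ the approximation. The boundary constraint is called \emph{hard} if $\RR_b=0$ and \emph{soft} if a boundary residual is allowed.

\section{Error estimation}\label{sec:main}

The first subsection contains the theorem and its entire proof. As in \cite{HU}, the theorem assumes that $\hatu$ is a mild solution. The second subsection shows that a smooth network has this property.

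\subsection{Hard and soft boundary constraints}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:bcs}, let $\uu$ and $\hatu$ be as in Problem~\ref{prob}. Suppose that $\|\RR_0\|\le\zeta_0$ and that $\|\RR(s)\|\le\zeta(s)$ almost everywhere, with $\zeta$ locally integrable. Then, for all $t\in\T$,
\begin{equation}\label{eq:main}
 \|\hatu(t)-\uu(t)\|\le\|\cS(t)\|\,\zeta_0+\int_0^t\|\cS(t-s)\|\,\zeta(s)\ds+\Ebc(t),
\end{equation}
where one may take
\begin{itemize}
\item[(a)] $\Ebc(t)=0$ if $\RR_b=0$;
\item[(b)] $\Ebc(t)=\gamma\bigl(\|\cC\RR_b\|_{L^\infty(0,t)}\bigr)$ if the BIVP is ISS.
\end{itemize}
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:mild} for $\uu$ from \eqref{eq:mild} for $\hatu$ gives
\begin{equation}\label{eq:identity}
 \hatu(t)-\uu(t)=\cS(t)\RR_0+\int_0^t\cS(t-s)\RR(s)\ds+\Phi_t\RR_b .
\end{equation}
Every term other than the last belongs to $C(\T;X)$, the integral by dominated convergence. Hence so does the last, which is therefore a mild solution with data $(0,0,\RR_b)$. Its norm is at most $\Ebc(t)$: in case (a) it vanishes, and in case (b) we use \eqref{eq:iss} and $\beta(0,t)=0$. Taking norms in \eqref{eq:identity} yields \eqref{eq:main}.
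\end{proof}

The integral in \eqref{eq:main} is well defined, since $\|\cS(\cdot)\|$ is locally bounded and, as a supremum of continuous functions, lower semicontinuous. Inserting \eqref{eq:growth} gives the form used in computations.

\begin{corollary}\label{cor:main}
In the situation of Theorem~\ref{thm:main}, any $M$ and $\omega$ that satisfy \eqref{eq:growth} give
\[
 \|\hatu(t)-\uu(t)\|\le M\mathrm{e}^{\omega t}\zeta_0+\int_0^tM\mathrm{e}^{\omega(t-s)}\zeta(s)\ds+\Ebc(t).
\]
\end{corollary}

Theorem~\ref{thm:main}(a) contains \cite[Thm.~III.1]{HU}. Cases (a) and (b) of Corollary~\ref{cor:main} give the bounds of \cite[Cor.~III.2]{HU} and \cite[Thm.~III.3]{HU}. Those statements assume in addition that $X$ is reflexive, that $\RR$ is Lipschitz continuous, that $\zeta$ is bounded and continuous, and that $\uu_0$ and $\uu_0+\RR_0$ lie in $D(\cA)$.

\begin{remark}\label{rem:gain}
Let $\Gamma_t$ be any nonnegative functional of the boundary data. Then \eqref{eq:main} holds with $\Ebc(t)=\Gamma_t(\RR_b)$ in every instance of Problem~\ref{prob} if and only if
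\begin{equation}\label{eq:gain}
 \|\Phi_t\bg\|\le\Gamma_t(\bg)
\end{equation}
whenever the data $(0,0,\bg)$ admit a mild solution. Sufficiency is the proof above. For necessity, take $\uu=0$ with zero data, $\hatu(t)=\Phi_t\bg$, $\zeta_0=0$ and $\zeta=0$. Thus the only part of the ISS hypothesis that we use is itself a special case of the conclusion.
\end{remark}

\subsection{Differentiable approximations}

The following fact is standard; compare \cite[Prop.~2.8]{Sch} and \cite[Ch.~10]{TW}. We prove it so that the passage from a network to its certificate can be checked in full.

\begin{proposition}\label{prop:classical}
Under Assumption~\ref{ass:bcs}, let $\zz\in C^1(\T;X)$ take values in $D(\cA)$, and let $\ff\coloneqq\dot{\zz}-\cA\zz$ and $\bg\coloneqq\cB\zz$ be locally integrable. Then $\zz$ is a mild solution with data $(\zz(0),\ff,\bg)$.
\end{proposition}

\begin{proof}
The function $\zz-\cB_0\bg$ takes values in $D(\cA')$, where $\cA$ and $\cA_{-1}$ agree. Hence $(\cA-\cA_{-1})\zz=\cG\bg$. Since $\zz(s)\in X=D(\cA_{-1})$, the product rule in $X_{-1}$ gives
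\[
 \frac{\mathrm d}{\mathrm ds}\bigl[\cS(t-s)\zz(s)\bigr]
 =\cS_{-1}(t-s)\bigl(\dot{\zz}(s)-\cA_{-1}\zz(s)\bigr)
 =\cS(t-s)\ff(s)+\cS_{-1}(t-s)\cG\bg(s).
\]
The middle expression is continuous in $s$, and integration over $[0,t]$ gives \eqref{eq:mild}.
\end{proof}

For a network $\hatu$ of this regularity, Theorem~\ref{thm:main} therefore applies with the computable residuals $\RR_0=\hatu(0)-\uu_0$, $\RR=\partial_t\hatu-\cA\hatu-\ff$ and $\RR_b=\cB\hatu-\uu_b$, where $\ff$ is the forcing of the exact problem.

\section{Examples}

Neither example is needed for Section~\ref{sec:main}. The first shows why it pays to avoid strong solutions. The second applies Remark~\ref{rem:gain} to a system that is not ISS. In both we use that $\Phi_t$ is bounded from $L^1(0,t;U)$ to $X_{-1}$, which is immediate from its definition.

\subsection{Transport equation}\label{sec:transport}

Let $X=L^p(0,1)$ with $1\le p<\infty$, let $\cA=-\partial_x$ on $W^{1,p}(0,1)$, and let $\cB z=z(0)$. The right inverse $\cB_0$ sends a number to the corresponding constant function.

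\paragraph{Semigroup properties}
The semigroup shifts to the right and fills in zeros, so $\|\cS(t)\|=1$ for $t<1$ and $\cS(t)=0$ for $t\ge1$. With $g$ extended by zero to negative times, we have $(\Phi_tg)(x)=g(t-x)$. This follows from Proposition~\ref{prop:classical} for $g\in C_c^\infty(0,\infty)$, and by density for $g\in L^p(0,t)$. Hence the BIVP is ISS with $\beta(r,t)=\mathrm{e}^{1-t}r$, $\gamma(r)=r$ and $\cC$ the identity.

\paragraph{Certificate}
Take $u\equiv0$ and $\hat u\equiv1$, so that $R_0=1$, $R=0$ and $R_b=1$. With $\zeta_0=1$ and $\zeta=0$, the bound \eqref{eq:main} is an equality for $t\ge1$. This includes the non-reflexive case $p=1$.

Although $u$ and $\hat u$ are constant, the intermediate solution $\tilde u(t)$ of \cite{HU} is the indicator function of $(t,1)$. For $p=2$ and $t,t+h\in(0,1)$ we get $\|\tilde u(t+h)-\tilde u(t)\|=|h|^{1/2}$, so $\tilde u$ is not a strong solution. The theorem of Pazy quoted in stage~1 requires $R_0\in D(\cA')$, which fails here. The bound of \cite{HU} is unaffected, because only the mild formula matters.

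\subsection{Klein--Gordon equation with Neumann boundary residual}

We turn to the equation $y_{tt}=y_{xx}-y/4$ on $(0,1)$. For it, the treatment of the boundary residual was left open in \cite[Sec.~VI]{HU}, while the later bound \cite[Thm.~3.1]{HUstokes} needs $\dot{\RR}_b$.

\paragraph{Semigroup properties}
Equip the real space $X=H^1(0,1)\times L^2(0,1)$ with $\|(y,v)\|^2=\int_0^1(y_x^2+y^2/4+v^2)\dx$, and $U=\R^2$ with the Euclidean norm. On $D(\cA)=H^2\times H^1$ set
\[
 \cA(y,v)=(v,\ y_{xx}-y/4),\qquad \cB(y,v)=(-y_x(0),\ y_x(1)).
\]
A right inverse is $\cB_0\bg=\bigl(\tfrac12g_0(1-x)^2+\tfrac12g_1x^2,\,0\bigr)$. On the $k$th cosine mode, $\cA'$ generates a rotation with frequency $(k^2\pi^2+1/4)^{1/2}$. Thus Assumption~\ref{ass:bcs} holds, $\cS(t)$ is unitary, and ISS fails. Nevertheless, the classical multiplier method \cite{Kom} supplies \eqref{eq:gain}.

\begin{proposition}
For $\bg\in L^2(0,t;\R^2)$ we have $\Phi_t\bg\in X$ and $\|\Phi_t\bg\|\le\sqrt{4+10t}\,\|\bg\|_{L^2(0,t)}$.
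\end{proposition}

\begin{proof}
By density we may assume $\bg\in C_c^\infty((0,t);\R^2)$. A Cauchy problem for $\cA'$ with continuously differentiable forcing and zero initial value has a classical solution \cite[Ch.~4, Cor.~2.5]{Pazy}. Take the solution with forcing $\cA\cB_0\bg-\cB_0\dot{\bg}$ and add $\cB_0\bg$. This gives a classical solution $\zz=(y,y_t)$ of \eqref{eq:bivp} with data $(0,0,\bg)$, where $y\in C(\T;H^2)\cap C^1(\T;H^1)\cap C^2(\T;L^2)$. By Proposition~\ref{prop:classical}, $\zz(t)=\Phi_t\bg$.

Put $E=\|\zz\|^2$, $\mathbf b=(y_t(\cdot,0),y_t(\cdot,1))$ and $P=2\int_0^1(2x-1)y_xy_t\dx$. Then $|P|\le E$, and integration by parts gives $\dot E=2\,\bg\cdot\mathbf b$ and
\[
 \dot P=|\mathbf b|^2+|\bg|^2-2\int_0^1(y_t^2+y_x^2)\dx-\tfrac12\int_0^1(2x-1)\,y\,y_x\dx
 \ \ge\ |\mathbf b|^2-\tfrac52E .
\]
Let $E_*=\max_{[0,t]}E$. Since $E(0)=P(0)=0$, integration in time yields
\[
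 \|\mathbf b\|_{L^2(0,t)}^2\le\bigl(1+\tfrac52t\bigr)E_*,\qquad
 E_*\le2\,\|\bg\|_{L^2(0,t)}\|\mathbf b\|_{L^2(0,t)}.
\]
Together these give $E_*\le(4+10t)\|\bg\|_{L^2(0,t)}^2$.
\end{proof}

\paragraph{Certificate}
By Remark~\ref{rem:gain}, the error in the energy norm satisfies
\[
 \|\hatu(t)-\uu(t)\|\le\zeta_0+\int_0^t\zeta(s)\ds+\sqrt{4+10t}\;\|\RR_b\|_{L^2(0,t)} .
\]

\section{Discussion}

The certificates of \cite{HU} for hard and soft constraints both follow from the identity \eqref{eq:identity}. The two error equations, the intermediate problem and the theorem on strong solutions are not needed, and neither are the assumptions made for their sake.

The practical difficulties are unchanged. One must still bound the residuals on the whole domain and find a growth bound and a boundary gain for the equation at hand. Remark~\ref{rem:gain} shows that no certificate of the form \eqref{eq:main} can do without the last of these. Finally, the subtraction that produces \eqref{eq:identity} relies on linearity, so nonlinear equations require further arguments.

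\end{document}
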